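\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ep}{\epsilon}
\newcommand{\hP}{\hat P}
\newcommand{\tp}{\tilde\psi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\ii}{\mathrm i}

\title{Coverage Correction of Every Order for Multidimensional\\ Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence-based distributionally robust optimization (DRO) produces a confidence region by mapping a ball around the empirical distribution through the functional of interest. For a scalar von Mises functional, He and Lam showed that adjusting the ball size lowers the coverage error to $O(n^{-3/2})$, assuming that an Edgeworth expansion is valid. We show that a data-driven ball size attains error $O(n^{-k})$, for any prescribed $k$, in any fixed dimension and for any smooth divergence. We prove the required Edgeworth expansion under moment conditions and a local continuity condition. The latter can be dropped if the ball size is slightly randomized. The correction for $k=2$ is given in closed form. For general $k$ it uses influence functions up to order $2k-2$, and no polynomial plug-in correction can use fewer.
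\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ from an unknown distribution $P_0$, with empirical distribution $\hP$. We want a confidence region for a functional $\psi(P_0)\in\mathbb R^d$ whose coverage is very close to the nominal level. Divergence-based \emph{distributionally robust optimization (DRO)} suggests the region
\begin{equation}\label{eq:region}
\cC(q)=\{\psi(Q):Q\in\cU(q)\},\qquad
\cU(q)=\Big\{L\hP:\ L\ge0,\ \hat EL=1,\ \hat E\phi(L)\le\frac q{2n}\Big\},
\end{equation}
where $\phi$ is convex and $\hat E$ is expectation under $\hP$. For $d=1$, the endpoints of $\cC(q)$ are the best-case and worst-case values of $\psi$ over the ball. For $\phi(x)=x-1-\log x$, it is the empirical likelihood (EL) region.

He and Lam (2021) computed the $n^{-1}$ term of the coverage probability of \eqref{eq:region} for scalar von Mises functionals. Cancelling this term through the choice of $q$, they obtained coverage error $O(n^{-3/2})$. Their theorem takes the validity of an Edgeworth expansion as a hypothesis, and they leave the case $d>1$ open.

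Our main result gives, for every $k\ge2$ and $d\ge1$, a ball size $\hat q$ computed from the data such that
\begin{equation}\label{eq:goal}
P\big(\psi(P_0)\in\cC(\hat q)\big)=1-\alpha+O(n^{-k}).
\end{equation}
No Edgeworth expansion is assumed. Besides differentiability and moment conditions, we ask that $P_0$ have a continuous component along which the influence functions are Lipschitz and the first one is nondegenerate. If the level is perturbed at random by $O(n^{-1/3})$, this last condition is unnecessary, so discrete data are covered too. For $k=2$ the ball size is explicit. It attains error $O(n^{-2})$ from a five-term von Mises expansion, the same number of terms that He and Lam use for $O(n^{-3/2})$.

We also determine how much must be known about $\psi$. He and Lam noticed that the third influence function cancels from their correction, and called this higher-order self-normalization. We show that such a cancellation occurs at every order, so that \eqref{eq:goal} needs influence functions only up to order $2k-2$. We then show that the one of order $2k-2$ does not cancel.

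The proof has three parts. First, we represent the coverage event through a vector of $V$-statistics. Second, we expand the distribution of this vector. Third, since the resulting coefficients are universal polynomials in moments, we identify them on finite sample spaces, where the optimization problem is finite-dimensional.

The results have some limits. We require finitely many moments but do not optimize their number, and our hypotheses are not nested with those of He and Lam. The corrections beyond the first come from a finite recursion and are not written in closed form. All error bounds are for fixed $P_0$ and $d$.

Section \ref{sec:lit} discusses related work. Section \ref{sec:exp} states the assumptions and the expansion of DRO, and Section \ref{sec:cov} the coverage results. Section \ref{sec:self} treats self-normalization, and Section \ref{sec:comp} compares our formula with known ones. Sections \ref{sec:tech1} and \ref{sec:tech2} contain the main proofs. The Appendix verifies the examples and carries out the explicit computations.

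\section{Literature Review}\label{sec:lit}

\subsection{Distributionally Robust Optimization}
Ben-Tal et al.\ (2013) study divergence balls as uncertainty sets. Lam and Zhou (2017) and Duchi et al.\ (2021) calibrate them to first order through their connection with EL. The work closest to ours is He and Lam (2021). From it we take the problem, the form of the differentiability assumption, and the use of the Karush--Kuhn--Tucker (KKT) system to generate expansions. For Wasserstein projections with a scalar moment restriction, Lin et al.\ (2024) obtain Bartlett-type corrections with error $n^{-3/2}$ up to logarithms.

\subsection{Empirical Likelihood and Bartlett Correction}
EL is due to Owen (1988). Its Bartlett correction has error $O(n^{-2})$ for smooth functions of means (DiCiccio et al., 1991) and for estimating equations (Chen and Cui, 2007; Liu and Chen, 2010). Corcoran (1998) and Bravo (2006) treat other divergences in mean-type models. Bertail (2006) studies the validity and Bartlett correctability of EL for Hadamard differentiable functionals through convex duality. The parity argument that removes half-integer powers of $n$ is classical; see Barndorff-Nielsen and Hall (1988).

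Bhattacharya and Ghosh (1978) justify Edgeworth expansions for functions of finitely many means, and our continuity condition is modeled on theirs. For $U$-statistics and symmetric statistics, Callaert et al.\ (1980), Bickel et al.\ (1986) and G\"otze and Bloznelis (2021) obtain remainder $o(n^{-1})$, which is too large for our purpose. We use their device of conditioning on all but a small block of observations. We combine it with the splitting off of a continuous component, as used for example by Bally and Caramellino (2016).

\subsection{Other Higher-Order Corrections}
Removing error terms recursively is an old idea. Hall (1983) inverts Edgeworth expansions, and Withers (1983) does so for studentized functionals using influence functions. Kakizawa (1996) constructs higher-order Bartlett-type adjustments, and Hall and Martin (1988) iterate the bootstrap. Randomization as a remedy for discreteness appears in Stevens (1950) and Lahiri (1993). Our contribution is to justify such a recursion for the regions \eqref{eq:region} with general nonlinear functionals, to compute its first step in every dimension, and to find exactly which influence functions it needs.

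\section{Asymptotic Expansion for DRO}\label{sec:exp}

Fix $d\ge1$ and $k\ge2$, and put
\[
J=2k+1,\qquad \ep=n^{-1/2},\qquad G=\sqrt n(\hP-P_0).
\]
For signed measures we write $\mu f=\int f\,d\mu$ and $K[\mu_1,\dots,\mu_r]=\int K\,d\mu_1\cdots d\mu_r$. Inside brackets, $\mu^r$ stands for $r$ copies of $\mu$. A kernel is \emph{$Q$-canonical} if it is symmetric and has $Q$-mean zero in each argument, for all values of the others. The $\chi^2_d$ distribution function and density are $F_d$ and $f_d$. If a coverage event is not measurable, our statements hold for its inner and outer probabilities.

Given $P_0$-canonical $\mathbb R^d$-valued kernels $IF_1,\dots,IF_J$, where $IF_j$ has $j$ arguments, let
\[
\tp(Q)=\sum_{j=1}^J\frac1{j!}IF_j[(Q-P_0)^j].
\]
Let $H_j$ be the $j$th influence function of $\tp$ at $\hP$. It is obtained by centering each argument of $\sum_{l=j}^J\ep^{l-j}IF_l[\,\cdot\,,G^{l-j}]/(l-j)!$ under $\hP$.

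\begin{assumption}\label{as:psi}
There are kernels $IF_1,\dots,IF_J$ as above with the following properties.
\begin{enumerate}
\item $|IF_j(x_1,\dots,x_j)|\le\prod_i\Lambda(x_i)$ for a function $\Lambda\ge1$ with $P_0\Lambda^p<\infty$, and $\Sigma=P_0(IF_1IF_1^\top)$ is nonsingular.
\item For each fixed $\bar q$, with probability $1-O(n^{-k})$, $\psi$ is a continuous function of the weights on $\cU(\bar q)$ and
\[
\sup_{Q\in\cU(\bar q)}|\psi(Q)-\psi(P_0)-\tp(Q)|\le n^{-k-1+\delta}.
\]
\item With probability $1-O(n^{-k})$, the $\hP$-canonical influence functions of $\psi$ at $\hP$ satisfy $|IF_j(\cdot\,;\hP)-H_j|\le n^{-k-1+j/2+\delta}$ at all $j$-tuples of sample points, for $j\le2k-2$.
\end{enumerate}
\end{assumption}

Parts 2 and 3 say that Taylor remainders have their natural size. In all results, $p$ is a sufficiently large and $\delta>0$ a sufficiently small constant. They depend only on $k$, $d$, $\phi$ and the rule under consideration, as defined below.

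\begin{assumption}\label{as:phi}
The function $\phi:[0,\infty)\to[0,\infty]$ is convex and is $C^{J+2}$ near $1$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$.
\end{assumption}

Any other positive value of $\phi''(1)$ only rescales $q$.

We call $(P_0,IF_1,\dots,IF_J)$ a \emph{model} if it satisfies Assumption \ref{as:psi}(1), and a \emph{finite model} if moreover $P_0$ has finite support. A \emph{moment} is the expectation of a product of components of influence functions, evaluated at i.i.d.\ variables that may be repeated. An example for $d=1$ is $E\,IF_1(X)IF_2(X,Y)IF_2(Y,Y)$. Let $\cA_r$ be the set of polynomial expressions in a variable $q$, the entries of $\Sigma^{-1}$, and moments that involve only $IF_1,\dots,IF_r$.

The value of $a\in\cA_r$ in a model is written $a(q;P_0)$. Its plug-in estimate $a(q;\hP)$ uses $\hP$ and $IF_j(\cdot\,;\hP)$, and is set to $0$ when undefined. A \emph{rule} is a list $c=(c_1,\dots,c_{k-1})$ with $c_j\in\cA_{2j}$. It gives the ball size
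\begin{equation}\label{eq:rule}
\hat q_c(q)=q\Big(1+\sum_{j=1}^{k-1}n^{-j}c_j(q;\hP)\Big).
\end{equation}

Let $\cK$ be the class of real kernels built from constants, entries of $\Sigma^{-1}$ and components of $IF_1,\dots,IF_J$ by finitely many sums, products, permutations or identifications of arguments, and integrations against $P_0$. A \emph{polynomial root} is a random vector
\begin{equation}\label{eq:root}
R=G(IF_1)+\sum_{j=1}^{J-1}\ep^jR_j,
\end{equation}
where each component of $R_j$ is a finite sum of terms $K[G^r]$ with $K\in\cK$ and $r\equiv j+1\pmod 2$. The recipes for these kernels may depend neither on $n$ nor on the model.

\begin{thm}\label{thm:root}
Let Assumptions \ref{as:psi} and \ref{as:phi} hold, and let $c$ be a rule. There is a polynomial root $R$ such that $T=R^\top\Sigma^{-1}R$ has the following property. For each $\bar q$, with probability $1-O(n^{-k})$, for all $q\in[0,\bar q]$,
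\[
T\le q-n^{-k-1/3}\ \Longrightarrow\ \psi(P_0)\in\cC(\hat q_c(q))\ \Longrightarrow\ T\le q+n^{-k-1/3}.
\]
\end{thm}

The proof is in Section \ref{sec:tech1}. To expand the distribution function of $T$ we use one more condition.

\begin{assumption}\label{as:cont}
There are an open Euclidean ball $B$, a random vector $V\in B$ with an a.e.\ positive density, a measurable map $\iota$ from $B$ to the sample space, and $\pi_0>0$, such that $P_0\ge\pi_0\,\mathrm{Law}(\iota(V))$ and:
\begin{enumerate}
\item $\Lambda\circ\iota$ is bounded, and each map $v\mapsto IF_j(\iota(v),x_2,\dots,x_j)$ is Lipschitz with constant at most $C\prod_{i\ge2}\Lambda(x_i)$;
\item no nontrivial linear combination of the components of $IF_1\circ\iota$ is constant on $B$.
\end{enumerate}
\end{assumption}

For Euclidean data with an absolutely continuous component, $\iota$ is usually the identity. The nondegeneracy in part 2 concerns $IF_1$ alone.

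\subsection{Examples of $\psi(P)$}
One criterion, proved in Appendix \ref{app:ex}, covers the standard examples.

\begin{proposition}\label{prop:ex}
Let $K$ be a symmetric kernel with $m$ arguments and values in a separable Hilbert space. Suppose $\|K\|\le\prod_i\Lambda_0(x_i)$, where $\Lambda_0\ge1$ has sufficiently many moments. Suppose $\psi(Q)=f(K[Q^m])$ whenever $K[Q^m]$ lies in a neighborhood of $K[P_0^m]$ on which $f$ is $C^{J+1}$. If $\Sigma$ is nonsingular, then Assumption \ref{as:psi} holds. Assumption \ref{as:cont}(1) holds if it holds with $K,\Lambda_0$ in place of $IF_j,\Lambda$.
\end{proposition}

\paragraph{Example 1: Smooth function models.} Take $m=1$ and $K$ finite-dimensional.

\paragraph{Example 2: $V$-statistics.} Vectors of $V$-statistics and smooth functions of them are included. The kernel need not be differentiable or of finite rank. For instance, $|x-y|$ satisfies the Lipschitz condition. Indicator kernels, such as Kendall's, satisfy Assumption \ref{as:psi} when $\Sigma$ is nonsingular, and are covered by Theorem \ref{thm:main}(b) below.

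\paragraph{Example 3: Optimization.} Consider $\min_{z\in\mathcal D}E_Q\ell(z,X)$ over a closed ball $\mathcal D\subset\mathbb R^{d'}$. Suppose that under $P_0$ the minimizer is unique and interior, with positive definite Hessian. Regard $K(x)=\ell(\cdot,x)$ as an element of the Sobolev space $W^{s,2}(\mathcal D)$ with $s>J+2+d'/2$, and suppose its norm has enough moments. This space embeds in $C^{J+2}$, so $(F,z)\mapsto\nabla F(z)$ is $C^{J+1}$. By the implicit function theorem, the minimizer and minimum of $F$ are $C^{J+1}$ functions of $F$ near $P_0K$. Proposition \ref{prop:ex} therefore applies to the optimal value, the optimal solution, or both jointly.

\section{Coverage Error Reduction}\label{sec:cov}

We first introduce the quantities in the leading error term. Let $g=\Sigma^{-1/2}IF_1$, and let $\Pi f=f-P_0f-g\cdot P_0(gf)$ be the projection that removes constants and the components of $g$. Let $h$ be $\Sigma^{-1/2}IF_2$ with $\Pi$ applied in each argument. For independent $X,Y\sim P_0$, define
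\begin{align*}
\mu_4&=E|g(X)|^4,& \gamma&=E|g(X)|^2g(X),& \Gamma&=E(g(X)\cdot g(Y))^3,\\
\tau&=Eh(X,X),& \zeta&=E\,g(X)\cdot h(X,X),& \sigma_h&=E|h(X,Y)|^2.
\end{align*}
With $a_3=\phi'''(1)$, $a_4=\phi^{(4)}(1)$ and $\theta=1+a_3/2$, put
\begin{align*}
B_1&=\tfrac12\mu_4-\tfrac13\Gamma-\zeta+\tfrac14|\tau|^2-\tfrac12\sigma_h,\\
B_2&=\tfrac14(a_4-3a_3^2-4a_3-2)\mu_4+\theta^2d(d+2)+\tfrac23\theta(2\theta-1)\Gamma-\theta\,\gamma\cdot\tau,\\
B_3&=\theta^2\big(\tfrac23\Gamma+|\gamma|^2\big).
\end{align*}
These belong to $\cA_2$, because $\Sigma^{-1/2}$ enters only through inner products.

\begin{thm}\label{thm:exp}
For each rule $c$ there are $e_1^c,\dots,e_{k-1}^c\in\cA_J$ such that, under Assumptions \ref{as:psi}--\ref{as:cont},
\begin{equation}\label{eq:cov}
P\big(\psi(P_0)\in\cC(\hat q_c(q))\big)=F_d(q)-qf_d(q)\sum_{j=1}^{k-1}n^{-j}e_j^c(q;P_0)+O(n^{-k})
\end{equation}
uniformly for $q$ in compact subsets of $(0,\infty)$. For the uncorrected region, $c=0$,
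\begin{equation}\label{eq:e1}
e_1^0(q;P_0)=\frac{B_1}d+\frac{B_2\,q}{d(d+2)}+\frac{B_3\,q^2}{d(d+2)(d+4)}.
\end{equation}
\end{thm}

The expansion includes the effect of estimating the ball size. We can therefore cancel its terms one after another, which gives the main result.

\begin{thm}\label{thm:main}
There is a rule $c^*$, depending only on $k$, $d$ and $\phi$, with $c_1^*$ given by \eqref{eq:e1}, for which the following hold under Assumptions \ref{as:psi} and \ref{as:phi}.
\begin{enumerate}
\item[(a)] If Assumption \ref{as:cont} holds, then uniformly for $q$ in compact subsets of $(0,\infty)$,
\[
P\big(\psi(P_0)\in\cC(\hat q_{c^*}(q))\big)=F_d(q)+O(n^{-k}).
\]
In particular, $q=F_d^{-1}(1-\alpha)$ gives \eqref{eq:goal} for $\alpha\in(0,1)$.
\item[(b)] Let $\upsilon$ be independent of the data, with mean zero and a compactly supported $C^\infty$ density. For large $n$ put $q_\upsilon=F_d^{-1}(1-\alpha+n^{-1/3}\upsilon)$. Then, without Assumption \ref{as:cont},
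\[
P\big(\psi(P_0)\in\cC(\hat q_{c^*}(q_\upsilon))\big)=1-\alpha+O(n^{-k}).
\]
\end{enumerate}
\end{thm}

Part (a) needs some continuity condition. For a Bernoulli mean, the coverage probability has jumps of order $n^{-1/2}$ as a function of $q$. The case $k=2$ of part (a) reads as follows.

\begin{corollary}\label{cor:two}
Let Assumptions \ref{as:psi}--\ref{as:cont} hold with $k=2$. Let $q=F_d^{-1}(1-\alpha)$, and let $\hat B_l$ be the plug-in estimate of $B_l$. Then
\[
\hat q=q\Big\{1+\frac1n\Big(\frac{\hat B_1}d+\frac{\hat B_2\,q}{d(d+2)}+\frac{\hat B_3\,q^2}{d(d+2)(d+4)}\Big)\Big\}
\]
satisfies $P(\psi(P_0)\in\cC(\hat q))=1-\alpha+O(n^{-2})$.
\end{corollary}

Theorems \ref{thm:exp} and \ref{thm:main} are proved in Section \ref{sec:tech2}, except for formula \eqref{eq:e1}, which is computed in Appendix \ref{app:comp}.

\section{Self-Normalizing Property at Every Order}\label{sec:self}

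The influence function $IF_{2j+1}$ enters $\sqrt n(\psi(\hP)-\psi(P_0))$ at order $n^{-j}$, so one would expect it in $c_j^*$. Yet $c_j^*\in\cA_{2j}$. The reason is that DRO evaluates $\psi$ at a reweighting of $\hP$ from which the fluctuation along $IF_1$ has been removed. What remains is asymptotically independent of $G(IF_1)$, so the leading contribution of $IF_{2j+1}$ averages to zero. Lemma \ref{lem:compare}(b) makes this precise.

The next theorem, proved in Appendix \ref{app:sharp}, shows that no further influence function can be saved.

\begin{thm}\label{thm:sharp}
Let Assumption \ref{as:phi} hold, fix $q>0$, and let $c_1,\dots,c_{k-1}$ be arbitrary elements of $\cA_J$. Suppose that the ball size \eqref{eq:rule} has coverage $F_d(q)+o(n^{-(k-1)})$ for $\psi=\tp$ in every model with bounded kernels that satisfies Assumption \ref{as:cont}. Then $c_j(q;\cdot)=c_j^*(q;\cdot)$ on all finite models for every $j$, and $c_{k-1}\notin\cA_{2k-3}$.
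\end{thm}

\section{Comparisons with Earlier Corrections}\label{sec:comp}

\subsection{Criterion for Bartlett Correctability}
A divergence is Bartlett correctable if $e_1^0$ is free of $q$ in every model, so that one scale factor serves all levels. The criterion of Corcoran (1998), extended to scalar functionals by He and Lam (2021), holds in every dimension.

\begin{corollary}
For each $d$, $\phi$ is Bartlett correctable if and only if $a_3=-2$ and $a_4=6$.
\end{corollary}
\begin{proof}
We need $B_2=B_3=0$ in every model. A model with $\Gamma>0$ forces $\theta=0$. In that case $B_3=0$ and $B_2=(a_4-6)\mu_4/4$.
\end{proof}

\subsection{Known Special Cases}
For $d=1$ and $\Sigma=1$, in the notation of He and Lam (2021),
\[
\tau=\mu_{2,d}-\mu_{2,c},\qquad \zeta=\mu_{1,2,d}-2\mu_{2,b}+\gamma\mu_{2,c},\qquad \sigma_h=\mu_{2,2}-2\mu_{2,a}+\mu_{2,c}^2.
\]
Substitution shows that their polynomial $A(x)$ equals $-xe_1^0(x^2;P_0)$. Under our assumptions, their estimated correction thus has error $O(n^{-2})$, by Corollary \ref{cor:two}.

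For EL and a vector mean, \eqref{eq:e1} is the known factor $(\mu_4/2-\Gamma/3)/d$; see Liu and Chen (2010). For $\phi(x)=(x-1)^2/2$ and a normal mean it is $(d+2+q)/2$. This agrees with the exact law $n\chi_d^2/\chi_{n-d}^2$ of the corresponding Hotelling statistic.

\section{Technical Developments for the DRO Expansion}\label{sec:tech1}

\subsection{The Roadmap}
We first find the smallest ball on which the polynomial $\tp$ attains a given value. Brouwer's theorem transfers the result to $\psi$. We then incorporate the rule and take a matrix square root.

We write $A_n=O_*(a_n)$ if $|A_n|\le n^{C\delta}a_n$ with probability $1-O(n^{-k})$, where the exponent $C$ depends neither on $\delta$ nor on the model. Only finitely many such bounds are used. We first choose $\delta$ so that every $C\delta$ that occurs is below $1/10$, and then take $p$ large.

Each $K\in\cK$ is bounded by $C\prod_i\Lambda(x_i)^C$. Since $G$ has mass zero, the kernel in $K[G^r]$ may always be symmetrized and centered under $P_0$.

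\subsection{Technical Lemmas}

\begin{lem}\label{lem:mom}
Let $K$ be a real or Hilbert-valued kernel with $a+b$ arguments and $\|K\|\le A\prod_i\Lambda(x_i)^{C_0}$. If $m$ is even and $p\ge C_0(a+b)m$, then
\[
E\big\|K[\delta_{X_{i_1}},\dots,\delta_{X_{i_b}},G^a]\big\|^m\le CA^m
\]
uniformly in $K$, $n$ and $i_1,\dots,i_b$. For fixed $K$ and large $p$, the maximum of these norms over $i_1,\dots,i_b$ is $O_*(1)$. Also $\max_i\Lambda(X_i)=O_*(1)$.
\end{lem}
\begin{proof}
Center the last $a$ arguments, and expand the $m$th power as $n^{-am/2}$ times a sum over $am$ indices. A term has mean zero if some summation index occurs only once and differs from $i_1,\dots,i_b$. At most $Cn^{am/2}$ terms remain, and H\"older's inequality bounds each by $CA^m$. The last two claims follow from Markov's inequality and a union bound.
\end{proof}

We also need a Pinsker-type bound. There is $c_0>0$ such that, for any probability measure $Q$ and functions with $|u|\le c_0$, $1+u+z\ge0$ and $Q|z|\le2$,
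\begin{equation}\label{eq:pinsker}
Q\big[\phi(1+u+z)-\phi(1+u)-\phi'(1+u)z\big]\ge c_0(Q|z|)^2.
\end{equation}
Indeed, suppose $\phi''\ge1/2$ on $[1-2a,1+2a]$ and $|u|\le a$. By convexity, the integrand dominates the convex function of $|z|$ that equals $z^2/4$ on $[0,a]$ and continues along its tangent. Jensen's inequality gives \eqref{eq:pinsker}.

\begin{lem}\label{lem:kkt}
Let $(Q,H_1,\dots,H_J)$ be a finite model with $\Sigma_Q=Q(H_1H_1^\top)$. Suppose $|H_j|\le b$ on the support of $Q$ and $\|\Sigma_Q^{-1}\|\le b$, where $b\ge2$. Put $\Psi(u)=\sum_jH_j[(uQ)^j]/j!$ and
\[
w(y)=\inf\{2Q\phi(1+u):\ u\ge-1,\ Qu=0,\ \Psi(u)=y\}.
\]
There is $C=C(k,d,\phi)$ such that, for $|y|\le b^{-C}$, the infimum is attained at a unique $u(y)$, which is continuous in $y$, and
\[
|\nabla w(y)|\le b^C|y|,\qquad |w(y)-y^\top M(y)y|\le b^C|y|^{J+2}.
\]
Here $M$ is a symmetric matrix polynomial with $M(0)=\Sigma_Q^{-1}$. Its coefficients are fixed elements of $\cA_J$, free of $q$, evaluated in this model.
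\end{lem}
\begin{proof}
Give functions on the support of $Q$ the supremum norm, and let $\dot\Psi(u)=\sum_jH_j[\,\cdot\,,(uQ)^{j-1}]/(j-1)!$. The KKT system is $F(u,\beta,\lambda)=(0,0,y)$, where
\[
F(u,\beta,\lambda)=\big(\phi'(1+u)-\beta-\lambda\cdot\dot\Psi(u),\ Qu,\ \Psi(u)\big).
\]
We have $F(0)=0$. The inverse of $DF(0)$ sends $(f,a,y)$ to
\begin{equation}\label{eq:inv}
\beta=a-Qf,\qquad \lambda=\Sigma_Q^{-1}\big(y-Q(H_1f)\big),\qquad u=f+\beta+\lambda\cdot H_1,
\end{equation}
and so has norm at most $b^C$. On a fixed neighborhood of $0$, the derivatives of $F$ up to order $J+1$ are at most $b^C$. Neither bound depends on the size of the support. The contraction proof of the inverse function theorem now gives a solution $(u,\beta,\lambda)(y)$ for $|y|\le b^{-C}$, whose derivatives up to order $J+1$ are at most $b^C$. Shrinking the radius by a further power of $b$, we can make $|u|$ and $b|\lambda|$ smaller than any given constant.

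This solution is the unique global minimizer. If $u+z$ is also feasible, then $Qz=0$, $Q|z|\le2$, and
\[
0=\Psi(u+z)-\Psi(u)=Q(\dot\Psi(u)z)+O\big(b(Q|z|)^2\big).
\]
The KKT system gives $Q(\phi'(1+u)z)=\lambda\cdot Q(\dot\Psi(u)z)$. By \eqref{eq:pinsker},
\[
Q\phi(1+u+z)-Q\phi(1+u)\ge(c_0-Cb|\lambda|)(Q|z|)^2,
\]
which is positive unless $z=0$.

Differentiating $w(y)=2Q\phi(1+u(y))$ and the constraints gives $\nabla w=2\lambda$. Both bounds follow by Taylor's theorem, and \eqref{eq:inv} shows that the quadratic term of $w$ is $y^\top\Sigma_Q^{-1}y$. Each further Taylor coefficient of $(u,\beta,\lambda)$ is obtained by applying \eqref{eq:inv} to derivatives of $F$ at $0$, evaluated at earlier coefficients. These operations only form sums and pointwise products, integrate against the $H_j$ and $Q$, and multiply by $\Sigma_Q^{-1}$. Hence the coefficients of $\lambda$, and of $w$, belong to $\cA_J$.
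\end{proof}

\subsection{Proof of Theorem \ref{thm:root}}

\subsubsection{Expansion of sample moments}
Call a statistic \emph{even} if it equals $\sum_{j=0}^{J-1}\ep^jT_j+O_*(\ep^J)$, where $T_j$ is a finite sum of terms $K[G^r]$ with $K\in\cK$ and $r\equiv j\pmod2$. Call it \emph{odd} if instead $r\equiv j+1$. These terms apply entrywise to vectors and matrices.

By Lemma \ref{lem:mom}, products obey the usual parity rule, and $\ep$ itself is odd. If $A$ is an even matrix with leading term $I$, then so are $A^{-1}$ and $A^{1/2}$, defined by their power series.

A moment of $(\hP,H_1,\dots,H_J)$ is a finite sum of terms $K[\hP^r]$ with $K\in\cK$. Substituting $\hP=P_0+\ep G$ shows that it is even, and that its leading term is the same moment under $P_0$. The same then holds for the inverse covariance matrix. For $a\in\cA_J$, write $\tilde a(q)$ for its value in the model $(\hP,H_1,\dots,H_J)$. We conclude that the coefficients of the polynomial $\tilde a$ are even, and that coefficientwise
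\begin{equation}\label{eq:cons}
\tilde a(q)=a(q;P_0)+O_*(\ep).
\end{equation}

\subsubsection{The coverage event}
Apply Lemma \ref{lem:kkt} with $Q=\hP$ and $b=n^{C\delta}$. Put
\[
Y=\ep^{-1}\tp(\hP),\qquad y_0=-\ep Y,\qquad W=nw(y_0).
\]
The vector $Y$ is odd with leading term $G(IF_1)$. Also $\tp((1+u)\hP)=\Psi(u)-y_0$ whenever $\hP u=0$. Let $\mathcal B$ be the closed ball of radius $n^{-k-1+\delta}$ around $y_0$. The gradient bound gives
\[
\eta:=\sup_{y\in\mathcal B}|nw(y)-W|=O_*(\ep^J).
\]
We claim that, with probability $1-O(n^{-k})$, for all $q'\in[0,\bar q+1]$,
\begin{equation}\label{eq:sandwich}
W\le q'-\eta\ \Longrightarrow\ \psi(P_0)\in\cC(q')\ \Longrightarrow\ W\le q'+\eta.
\end{equation}
If $(1+u)\hP\in\cU(q')$ has $\psi$-value $\psi(P_0)$, then $\Psi(u)\in\mathcal B$ by Assumption \ref{as:psi}(2), and $nw(\Psi(u))\le q'$. This proves the second implication.

If $W\le q'-\eta$, then $Q_y=(1+u(y))\hP$ lies in $\cU(q')$ for every $y\in\mathcal B$. By Assumption \ref{as:psi}(2), the continuous map $y\mapsto y-\psi(Q_y)+\psi(P_0)$ sends $\mathcal B$ into itself. It has a fixed point by Brouwer's theorem, and there $\psi(Q_y)=\psi(P_0)$.

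\subsubsection{Construction of the root}
By Lemma \ref{lem:kkt}, $W=Y^\top MY+O_*(\ep^J)$, where $M=M(-\ep Y)$ is even with leading term $\Sigma^{-1}$. So $W$ is even. Start from $\varsigma=1$ and iterate $k$ times the map
\[
\varsigma\mapsto1-\varsigma\sum_jn^{-j}\tilde c_j(\varsigma W).
\]
Its Lipschitz constant on $[0,2]$ is $O_*(n^{-1})$. The result is an even statistic $\varsigma$, with leading term $1$, that solves the fixed point equation up to $O_*(n^{-k-1})$.

The vector $(\varsigma\Sigma M)^{1/2}Y$ is odd. Let $R$ be its expansion without the remainder, which is a polynomial root. The matrix $A=\varsigma\Sigma M$ satisfies $A^\top\Sigma^{-1}=\Sigma^{-1}A$, and so does its square root. Hence $T=\varsigma W+O_*(\ep^J)$, and
\begin{equation}\label{eq:key}
\tilde q(T)=W+O_*(\ep^J),\qquad\text{where }\ \tilde q(x)=x\Big(1+\sum_jn^{-j}\tilde c_j(x)\Big).
\end{equation}
Since $c_j\in\cA_{2j}$, Assumption \ref{as:psi}(3) gives $\hat q_c-\tilde q=O_*(n^{-k-1})$ on $[0,\bar q]$. Moreover $\tilde q'=1+O_*(n^{-1})$ on $[0,\max(T,\bar q)]$. Therefore, uniformly in $q\le\bar q$,
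\[
W-\hat q_c(q)=(T-q)\big(1+O_*(n^{-1})\big)+O_*(\ep^J).
\]
As $\ep^J=n^{-k-1/2}$, the theorem follows from \eqref{eq:sandwich}. \qed

\section{Technical Developments for the Coverage Correction}\label{sec:tech2}

\subsection{Edgeworth Expansion}
Let $R$ be a polynomial root, and write $R=R_0+U$ with $R_0=G(IF_1)$.

\begin{lem}\label{lem:low}
There are polynomials $p_1,\dots,p_{2k-1}$ on $\mathbb R^d$, with coefficients in $\cA_J$ free of $q$, such that $p_j(0)=0$, $p_j(-x)=(-1)^jp_j(x)$, and in every model
\[
\int_{|\xi|\le n^{2/5}}\Big|Ee^{\ii\xi\cdot R}-e^{-\xi^\top\Sigma\xi/2}\Big(1+\sum_j\ep^jp_j(\ii\xi)\Big)\Big|\,d\xi=O(n^{-k}).
\]
\end{lem}
\begin{proof}
Replace $e^{\ii\xi\cdot U}$ by $\sum_{l<A}(\ii\xi\cdot U)^l/l!$. By Lemma \ref{lem:mom}, the expected error is at most $C(\ep|\xi|)^A\le Cn^{-A/10}$. Its integral is $O(n^{-k})$ for a large fixed $A$.

What remains is a finite sum of terms
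\[
\ep^j(\ii\xi)^\omega E\big[e^{\ii\xi\cdot R_0}K[G^r]\big],\qquad r\equiv j+|\omega|\pmod 2,
\]
with $\omega$ a multi-index and $K\in\cK$ canonical. Write $K[G^r]=\ep^r\sum K(X_{i_1},\dots,X_{i_r})$. Group the indices by their pattern of coincidences, which is a partition $\pi$ of $\{1,\dots,r\}$ into $|\pi|$ blocks. Let $K_\pi$ be $K$ with the arguments in each block identified, and put
\[
\varphi(t)=Ee^{\ii t\cdot IF_1(X)},\qquad
\varphi_\pi(t)=E\Big[K_\pi(X_1,\dots,X_{|\pi|})\prod_{a\le|\pi|}e^{\ii t\cdot IF_1(X_a)}\Big].
\]
Then
\begin{equation}\label{eq:part}
E\big[e^{\ii\xi\cdot R_0}K[G^r]\big]=\sum_\pi\ep^{r-2|\pi|}\varphi_\pi(\ep\xi)\,
e^{(\ep^{-2}-|\pi|)\log\varphi(\ep\xi)}\prod_{a<|\pi|}(1-a\ep^2).
\end{equation}
For a singleton block we may subtract $1$ from the corresponding exponential in $\varphi_\pi$, since $K$ is canonical. Thus $\varphi_\pi$ vanishes at $0$ to an order at least the number of singletons, and this number is at least $2|\pi|-r$. Every summand in \eqref{eq:part} is therefore a $C^{2k}$ function of $\ep\in[0,n^{-1/2}]$.

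On our range $\ep|\xi|\to0$, so $\mathrm{Re}\,\ep^{-2}\log\varphi(\ep\xi)\le-\xi^\top\Sigma\xi/4$. Taylor's theorem in $\ep$ gives an expansion of the stated form, with remainder at most $C\ep^{2k}(1+|\xi|)^Ce^{-\xi^\top\Sigma\xi/4}$. Its coefficients come from derivatives of $\varphi$ and $\varphi_\pi$ at $0$, so they lie in $\cA_J$.

The substitution $(\ep,\xi)\mapsto(-\ep,-\xi)$ multiplies the right side of \eqref{eq:part} by $(-1)^r$, and multiplies $\ep^j(\ii\xi)^\omega$ by the same sign. This gives the parity of $p_j$. Setting $\xi=0$ gives $p_j(0)=0$.
\end{proof}

\begin{lem}\label{lem:high}
Under Assumption \ref{as:cont}, $\ \sup_{n^{2/5}\le|\xi|\le n^{k+2}}|Ee^{\ii\xi\cdot R}|=O(n^{-k-d(k+2)})$.
\end{lem}
\begin{proof}
Let $f=IF_1\circ\iota$, and divide $B$ into cells by a cubic grid of mesh $\ell$. Almost every $v\in B$ is a point of differentiability of $f$ and a Lebesgue point at which the density of $V$ is positive. At such a point, the law of $V$ given the cell of $v$, rescaled to the unit cube, tends to the uniform law in total variation as $\ell\to0$. Since $f$ is Lipschitz, bounded convergence gives
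\begin{equation}\label{eq:cell}
\ell^{-2}E\,\mathrm{Cov}(f(V)\mid\text{cell of }V)\ \longrightarrow\ \tfrac1{12}E\,Df(V)Df(V)^\top .
\end{equation}
The limit is positive definite by Assumption \ref{as:cont}(2), because a Lipschitz function on a ball whose gradient vanishes a.e.\ is constant.

\emph{Conditioning.} Take $\ell=\ell_0\min\{1,(\ep|\xi|)^{-1}\}$ with $\ell_0$ a small constant, and let $m=\lceil n^{1/4}\rceil$. Generate each $X_i$ by tossing a coin with success probability $\pi_0$. On success $X_i=\iota(V_i)$, with $V_i$ a copy of $V$. On failure $X_i$ is drawn from the rest of $P_0$.

Let $\mathcal F$ record all $X_i$ with $i>m$. For $i\le m$, let it record the coin, together with the cell of $V_i$ on success or $X_i$ on failure. Given $\mathcal F$, the variables $X_1,\dots,X_m$ are independent. The variables $\varphi_i=E[e^{\ii\ep\xi\cdot IF_1(X_i)}\mid\mathcal F]$, $i\le m$, are i.i.d.

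For small $\ell_0$, the phase $\ep\xi\cdot f$ varies by at most $1$ on a cell. Apply $1-\cos x\ge x^2/4$, valid for $|x|\le1$, to the difference of two conditionally independent copies of the phase. On success this gives $1-|\varphi_i|^2\ge\frac12\mathrm{Var}(\ep\xi\cdot f(V_i)\mid\mathcal F)$. By \eqref{eq:cell}, for some $c,c'>0$,
\begin{equation}\label{eq:gap}
E|\varphi_i|^2\le1-c(\ep|\xi|\ell)^2\le1-c'n^{-1/5}.
\end{equation}

\emph{The nonlinear part.} Fix a point in each cell. For each successful $i\le m$, move $V_i$ to the point of its cell. Call the modified sample $(X_i^0)$ and the resulting value of $U$ by $U^0$. Both are $\mathcal F$-measurable.

For a term $K[G^r]$ of $U$ with $K$ canonical, the change is
\[
\sum_{a=1}^r\binom ra\ep^a\sum_{i_1,\dots,i_a\le m}\Big\{\ep^{r-a}\sum_{l_1,\dots,l_{r-a}>m}\big(K(X_{\mathbf i},X_{\mathbf l})-K(X^0_{\mathbf i},X_{\mathbf l})\big)\Big\}.
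\]
The operations defining $\cK$ preserve the Lipschitz property in Assumption \ref{as:cont}(1), with $\Lambda$ replaced by a power of $\Lambda$. So the kernel difference is bounded by $C\ell\prod\Lambda^C$, and it is canonical in $X_{\mathbf l}$. Apply Lemma \ref{lem:mom} conditionally on the first $m$ coins and draws. For a fixed even $A$, each expression in braces has $L^A$ norm at most $C\ell$. Every term of $U$ carries a further factor $\ep$. Hence $D=\xi\cdot(U-U^0)$ satisfies
\[
\|D\|_{L^A}\le C|\xi|\ep\cdot\ell m\ep\le Cn^{-1/4},
\]
and
\[
Ee^{\ii\xi\cdot R}=\sum_{l<A}\frac{\ii^l}{l!}E\big[e^{\ii\xi\cdot(R_0+U^0)}D^l\big]+O(n^{-A/4}).
\]

Take $A\ge4k+4d(k+2)$. Each $D^l$ is a sum of at most $n^C$ terms with $L^2$ norm at most $n^C$. Given $\mathcal F$, each term depends on $X_1,\dots,X_m$ only through a set $I$ of at most $C$ indices. Integrating out the other variables produces the factor $\prod_{i\le m,\,i\notin I}\varphi_i$. By the Cauchy--Schwarz inequality and \eqref{eq:gap}, the sum over $l$ is at most $n^C(1-c'n^{-1/5})^{(m-C)/2}$ in modulus. This decays faster than any power of $n$.
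\end{proof}

\begin{proof}[Proof of \eqref{eq:cov}]
Take $R$ from Theorem \ref{thm:root}. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density, and put
\[
\Psi_n=\Big(1+\sum_j\ep^jp_j(-\nabla)\Big)\varphi_\Sigma,\qquad
\Phi_n(q)=\int_{x^\top\Sigma^{-1}x\le q}\Psi_n(x)\,dx.
\]
The terms with odd $j$ integrate to zero by symmetry. For a monomial of degree $2l$, polar coordinates show that its integral against $\varphi_\Sigma$ over the ellipsoid is $F_{d+2l}(q)$ times its Gaussian moment, and that moment is a polynomial in $\Sigma$. Moreover
\[
F_{d+2l}(q)-F_{d+2l-2}(q)=-2f_{d+2l}(q)=-\frac{2q^lf_d(q)}{d(d+2)\cdots(d+2l-2)}.
\]
Each correction term has total mass $p_j(0)=0$, so its multiples of $F_d$ cancel. Thus
\[
\Phi_n(q)=F_d(q)-qf_d(q)\sum_{j<k}n^{-j}e_j^c(q;P_0),
\]
which defines $e_j^c\in\cA_J$.

Let $\mathcal N$ be an independent standard normal vector. By Fourier inversion and Lemmas \ref{lem:low} and \ref{lem:high}, the density of $R+n^{-k-1}\mathcal N$ is $\Psi_n+O(n^{-k})$ uniformly. Here the Gaussian factor makes the frequencies $|\xi|>n^{k+2}$ negligible, and it changes $\Psi_n$ by only $O(n^{-2k-2})$. Outside an event of exponentially small probability, $|n^{-k-1}\mathcal N|\le n^{-k}$. Integrating over slightly larger and smaller ellipsoids gives $P(T\le q)=\Phi_n(q)+O(n^{-k})$, locally uniformly in $q>0$. Theorem \ref{thm:root} now gives \eqref{eq:cov}.
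\end{proof}

Smooth test functions need only Lemma \ref{lem:low}. Suppose that $x\mapsto\Upsilon_n(x^\top\Sigma^{-1}x)$ is a Schwartz function whose Fourier transform is bounded uniformly in $n$ and has absolute integral $O(n^{-k})$ over $|\xi|>n^{2/5}$. Then Parseval's identity gives, in every model,
\begin{equation}\label{eq:smooth}
E\Upsilon_n(T)=\int\Upsilon_n\,d\Phi_n+O(n^{-k}).
\end{equation}
In particular, for $s<0$ and $\rho=(1-2s)^{-1}$, integration by parts gives
\begin{equation}\label{eq:laplace}
Ee^{sT}=\rho^{d/2}+s\sum_{j<k}n^{-j}\int_0^\infty e^{sq}qf_d(q)e_j^c(q;P_0)\,dq+O(n^{-k}).
\end{equation}
By uniqueness of Laplace transforms, the expansion of $Ee^{sT}$ up to $o(n^{-j})$ determines the values of $e_1^c,\dots,e_j^c$.

\subsection{Reduction to Finite Models}\label{sec:finite}
If two elements of $\cA_J$ agree on all finite models, then they agree on every model with enough moments. To see this, evaluate them at $(\hP,H_1,\dots,H_J)$ and let $n\to\infty$ in \eqref{eq:cons}. Identities between coefficients may therefore be checked on finite models, with $\psi=\tp$.

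In a finite model, put
\[
Z=Gg,\qquad S=|Z|^2,\qquad v=Z\cdot g,\qquad N=G-vP_0.
\]
Then $Nf=G(\Pi f)$. The pair $(Z,N)$ converges in distribution, with all moments, to a pair of independent centered Gaussian vectors. Since $e^{sT}\le1$ and $G$ has bounded moments of every order, the exceptional events in $O_*$ bounds contribute $o(n^{-(k-1)})$ to the expectations below.

Write $L=1+\ep u$ and $\nu=G+u\hP$, so that $L\hP=P_0+\ep\nu$. By Lemma \ref{lem:kkt}, $W$ is the stationary value of
\begin{equation}\label{eq:lag}
\cL=2\ep^{-2}\hP\phi(1+\ep u)+2\beta\,\hP u+2\ep^{-1}\lambda\cdot\Sigma^{-1/2}\tp(P_0+\ep\nu),
\end{equation}
where the multipliers have been rescaled. By the implicit function theorem, $\ep(u,\beta,\lambda)$ is a smooth function of the finite-dimensional vector $\ep G$. At $\ep=0$ the Lagrangian is
\[
\cL_0=P_0u^2+2\beta P_0u+2\lambda\cdot\big(Z+P_0(ug)\big),
\]
with stationary point $(-v,0,Z)$. Hence
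\begin{equation}\label{eq:lead}
\lambda=Z+O_*(\ep),\qquad \nu=N+O_*(\ep),\qquad W=S+O_*(\ep).
\end{equation}
Suppose $\tp$ is replaced by $\tp+t\Delta$, where $\Delta$ has only terms of degree $2,\dots,J$ in $Q-P_0$. Then \eqref{eq:lead} holds uniformly for bounded $t$, and stationarity gives
\begin{equation}\label{eq:env}
\partial_tW=2\ep^{-1}\lambda\cdot\Sigma^{-1/2}\Delta(P_0+\ep\nu).
\end{equation}

\begin{lem}\label{lem:compare}
Let $1\le j<k$. The following hold in every model with enough moments.
\begin{enumerate}
\item[(a)] If rules $c$ and $c'$ share their first $j-1$ entries, then $e_i^{c'}=e_i^c$ for $i<j$, and $e_j^{c'}=e_j^c-(c_j'-c_j)$.
\item[(b)] For any rule $c$, the value of $e_j^c$ is unchanged when all $IF_l$ with $l>2j$ are replaced by zero.
\end{enumerate}
\end{lem}
\begin{proof}
It suffices to consider finite models.

(a) By \eqref{eq:key}, \eqref{eq:cons} and \eqref{eq:lead}, the two statistics satisfy
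\[
T'-T=-n^{-j}S\,(c_j'-c_j)(S;P_0)+O_*(\ep^{2j+1}).
\]
So $Ee^{sT'}-Ee^{sT}=-n^{-j}s\int e^{sq}qf_d(q)(c_j'-c_j)(q;P_0)\,dq+o(n^{-j})$. Now compare with \eqref{eq:laplace}.

(b) Let $r=2j+1$, and mark the truncated model by $\circ$. Integrating \eqref{eq:env} between the two functionals gives
\[
W-W^\circ=\frac2{r!}\,n^{-j}Z\cdot\Sigma^{-1/2}IF_r[N^r]+O_*(\ep^r).
\]
For $l\le2j$ we have $H_l-H_l^\circ=O_*(\ep^{r-l})$. Since $c_i\in\cA_{2i}$, it follows that $n^{-i}(\tilde c_i-\tilde c_i^\circ)=O_*(\ep^r)$ for $i\le j$. The same bound is trivial for $i>j$. By \eqref{eq:key}, $T-T^\circ$ has the same expansion as $W-W^\circ$. Thus
\[
n^j\big(Ee^{sT}-Ee^{sT^\circ}\big)=\frac{2s}{r!}E\big[e^{sS}Z\cdot\Sigma^{-1/2}IF_r[N^r]\big]+o(1).
\]
In the limit, $Z$ is symmetric and independent of $N$. So the right side tends to zero, and \eqref{eq:laplace} gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
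Suppose that $c=(c_1^*,\dots,c_{j-1}^*,0,\dots,0)$ has $e_1^c=\dots=e_{j-1}^c=0$, which is vacuous for $j=1$. Let $c_j^*\in\cA_{2j}$ be the expression obtained from $e_j^c$ by setting $IF_l=0$ for $l>2j$. By Lemma \ref{lem:compare}(b), it has the same value as $e_j^c$. By Lemma \ref{lem:compare}(a), appending it makes the first $j$ coefficients vanish. After $k-1$ steps we have a rule $c^*$ with $\Phi_n=F_d$. Part (a) follows from \eqref{eq:cov}.

For (b), note that $q_\upsilon$ stays in a compact subset of $(0,\infty)$ and has density $O(n^{1/3})$. By independence, $P(|T-q_\upsilon|\le n^{-k-1/3})=O(n^{-k})$. By Theorem \ref{thm:root}, the coverage probability is then $E\Upsilon_n(T)+O(n^{-k})$, where $\Upsilon_n(t)=P(q_\upsilon\ge t)$.

The function $x\mapsto\Upsilon_n(x^\top\Sigma^{-1}x)$ is smooth, is supported in a fixed compact set, and has $l$th derivatives $O(n^{l/3})$. Its Fourier transform is therefore at most $C_l\min\{1,(n^{1/3}/|\xi|)^l\}$ for every $l$. Since $1/3<2/5$, \eqref{eq:smooth} applies and gives
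\[
E\Upsilon_n(T)=\int\Upsilon_n\,dF_d+O(n^{-k})=EF_d(q_\upsilon)+O(n^{-k})=1-\alpha+O(n^{-k}).
\]
This completes the proof. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.
\item Barndorff-Nielsen, O. E. and Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. \emph{Biometrika} 75, 374--378.
\item Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B. and Rennen, G. (2013). Robust solutions of optimization problems affected by uncertain probabilities. \emph{Management Sci.} 59, 341--357.
\item Bertail, P. (2006). Empirical likelihood in some semiparametric models. \emph{Bernoulli} 12, 299--331.
\item Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.
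\item Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for $U$-statistics of degree two. \emph{Ann. Statist.} 14, 1463--1484.
\item Bravo, F. (2006). Bartlett-type adjustments for empirical discrepancy test statistics. \emph{J. Statist. Plann. Inference} 136, 537--554.
\item Callaert, H., Janssen, P. and Veraverbeke, N. (1980). An Edgeworth expansion for $U$-statistics. \emph{Ann. Statist.} 8, 299--312.
\item Chen, S. X. and Cui, H. (2007). On the second-order properties of empirical likelihood with moment restrictions. \emph{J. Econometrics} 141, 492--516.
\item Corcoran, S. A. (1998). Bartlett adjustment of empirical discrepancy statistics. \emph{Biometrika} 85, 967--972.
\item DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.
\item Duchi, J., Glynn, P. and Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46, 946--969.
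\item G\"otze, F. and Bloznelis, M. (2021). Edgeworth approximations for distributions of symmetric statistics. arXiv:2102.03589.
\item G\"otze, F. and Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. \emph{Z. Wahrsch. Verw. Gebiete} 42, 67--87.
\item Hall, P. (1983). Inverting an Edgeworth expansion. \emph{Ann. Statist.} 11, 569--576.
\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.
\item He, S. and Lam, H. (2021). Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908.
\item Kakizawa, Y. (1996). Higher order monotone Bartlett-type adjustment for some multivariate test statistics. \emph{Biometrika} 83, 923--927.
\item Lahiri, S. N. (1993). Bootstrapping the Studentized sample mean of lattice variables. \emph{J. Multivariate Anal.} 45, 247--256.
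\item Lam, H. and Zhou, E. (2017). The empirical likelihood approach to quantifying uncertainty in sample average approximation. \emph{Oper. Res. Lett.} 45, 301--307.
\item Lin, S., Blanchet, J., Glynn, P. and Nguyen, V. A. (2024). Wasserstein projection tests: higher-order asymptotics and connections to empirical likelihood. arXiv:2408.11753.
\item Liu, Y. and Chen, J. (2010). Adjusted empirical likelihood with high-order precision. \emph{Ann. Statist.} 38, 1341--1362.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
\item Stevens, W. L. (1950). Fiducial limits of the parameter of a discontinuous distribution. \emph{Biometrika} 37, 117--129.
\item Withers, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. \emph{Ann. Statist.} 11, 577--587.
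\end{list}}

\appendix

\section{Verification of the Assumptions}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Let $K_0=K[P_0^m]$, and let $K_l$ be $\binom ml$ times the $P_0$-centered version of $K[\,\cdot\,,P_0^{m-l}]$. Put $A(\nu)=K_0+\sum_{l=1}^mK_l[\nu^l]$. This equals $K[(P_0+\nu)^m]$ when $\nu$ has mass zero. The influence functions are
\[
IF_j(x_1,\dots,x_j)=\partial_{t_1}\cdots\partial_{t_j}f\Big(A\Big(\sum_it_i\delta_{x_i}\Big)\Big)\Big|_{t_1=\dots=t_j=0}.
\]
By the chain rule, this is a finite sum of derivatives of $f$ at $K_0$ applied to kernels $K_l$, with each $x_i$ appearing exactly once. So $IF_j$ is canonical. It inherits the envelope and Lipschitz bounds of $K$, with $\Lambda=C\Lambda_0$.

For $Q\in\cU(\bar q)$, inequality \eqref{eq:pinsker} with $u=0$ shows that $Q-\hP$ has total variation $O(\ep)$. This measure is carried by the sample. With $\nu=Q-P_0=\ep G+(Q-\hP)$, Lemma \ref{lem:mom} gives
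\[
K_l[\delta_{X_{i_1}},\dots,\delta_{X_{i_b}},\nu^{l-b}]=O_*(\ep^{l-b}),
\]
uniformly in $Q$ and the indices. In particular, for $t\in[0,1]$, $A(t\nu)$ stays in a neighborhood of $K_0$ on which the derivatives of $f$ up to order $J+1$ are bounded. This gives continuity in the weights.

For sample points $x_1,\dots,x_j$, the same bounds show that the $(J+1-j)$th derivative of
\[
t\mapsto\partial_{t_1}\cdots\partial_{t_j}f\Big(A\Big(t\nu+\sum_it_i\delta_{x_i}\Big)\Big)\Big|_{t_1=\dots=t_j=0}
\]
is $O_*(\ep^{J+1-j})$ on $[0,1]$. Taylor's theorem with $j=0$ gives Assumption \ref{as:psi}(2). Taking $j\ge1$ and $Q=\hP$, and then centering under $\hP$, gives part (3). Running the argument with $\delta/C$ in place of $\delta$ yields the stated exponents.
\end{proof}

\section{Computation of the First Coverage Term}\label{app:comp}

We prove \eqref{eq:e1}. By Section \ref{sec:finite} we may work in a finite model, and we use the notation of that section.

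\subsection{Expansion of $W$}
A signed measure $\nu$ of mass zero is determined by $\nu g$ and its action on the range of $\Pi$. Solve the constraint $\tp(P_0+\ep\nu)=0$ for $\nu g$ by the implicit function theorem. This gives the equivalent constraint
\[
\nu g+\tfrac\ep2h[\nu^2]+\ep^2h_3[\nu^3]+O(\ep^3)=0
\]
for some kernel $h_3$. Use this form of the constraint in \eqref{eq:lag}, and put $\mu=G+uP_0$, so that $\nu=\mu+\ep uG$. Then $\cL=\cL_0+\ep\cL_1+\ep^2\cL_2+O(\ep^3)$, where
\begin{align*}
\cL_1&=Gu^2+\tfrac{a_3}3P_0u^3+2\beta\,Gu+2\lambda\cdot G(ug)+\lambda\cdot h[\mu^2],\\
\cL_2&=\tfrac{a_3}3Gu^3+\tfrac{a_4}{12}P_0u^4+2\lambda\cdot h[\mu,uG]+2\lambda\cdot h_3[\mu^3].
\end{align*}
Write the stationary point as $(-v,0,Z)+\ep(u_1,\beta_1,\lambda_1)+O_*(\ep^2)$, and put $\omega=\frac{a_3}2v^2+Z\cdot h[N,\cdot\,]$. The terms of order $\ep^2$ in $\cL$ that involve $(u_1,\beta_1,\lambda_1)$ are
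\[
P_0u_1^2+2P_0(\omega u_1)+2\beta_1(P_0u_1-S)+2\lambda_1\cdot\big(P_0(gu_1)-G(vg)+\tfrac12h[N^2]\big).
\]
This expression is stationary at
\begin{equation}\label{eq:first}
u_1=-\omega-\beta_1-\lambda_1\cdot g,\qquad \beta_1=-\theta S,\qquad
\lambda_1=\tfrac12h[N^2]-N(vg)-\theta P_0(v^2g),
\end{equation}
with value $\beta_1^2+|\lambda_1|^2-P_0\omega^2$. Therefore $W=S+\ep W_1+\ep^2W_2+O_*(\ep^3)$, where, with $\vartheta=(1+2\theta)/3$,
\begin{align}
W_1&=-N(v^2)-\vartheta P_0v^3+Z\cdot h[N^2],\label{eq:W1}\\
W_2&=-\tfrac{a_3}3Gv^3+\tfrac{a_4}{12}P_0v^4-2Z\cdot h[N,vG]+2Z\cdot h_3[N^3]+\theta^2S^2+|\lambda_1|^2-P_0\omega^2.\nonumber
\end{align}

\subsection{Expansion of the Laplace Transform}
We use the expansion for smooth test functions of G\"otze and Hipp (1978), in the following special case. Consider a normalized sum of bounded i.i.d.\ centered vectors with identity covariance, and a smooth function whose derivatives grow at most polynomially. For each $l$, the expectation of the function equals its integral against the formal Edgeworth density with terms up to $n^{-l/2}$, plus $o(n^{-l/2})$. No continuity condition is required.

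Extend $g_1,\dots,g_d$ to an orthonormal basis $(g_a)$ of the functions with $P_0$-mean zero, and put $G_a=Gg_a$. The first Edgeworth factor is $1+\ep\mathcal H/6$, where $\mathcal H=\sum_{a,b,c}P_0(g_ag_bg_c)\mathrm{He}_{abc}(G)$ and $\mathrm{He}$ denotes the Hermite polynomials. Sorting by the number of indices above $d$ gives
\[
\mathcal H=(P_0v^3-3Z\cdot\gamma)+3N(v^2-|g|^2)+3\sum_{b,c>d}P_0(vg_bg_c)(G_bG_c-\delta_{bc})+\mathcal H'.
\]
Here $\mathcal H'$ is a combination of third-degree Hermite polynomials in $N$. Under the Gaussian law it is orthogonal to $W_1$ given $Z$.

Let $\langle F\rangle=\rho^{-d/2}E[e^{sS}F]$ under the Gaussian limit. This is the expectation of $F$ when $Z$ has covariance $\rho I$ and the law of $N$ is unchanged. Put
\[
D=d(d+2),\qquad \Theta=6\Gamma+9|\gamma|^2,\qquad \Xi=3\mu_4-D-2\Gamma-|\gamma|^2.
\]
For a Hermite polynomial of degree $2l$ in $Z$, $\langle\mathrm{He}\rangle$ is $(\rho-1)^l$ times the corresponding standard normal moment. The $n^{-1}$ term of $\rho^{-d/2}Ee^{sS}$ is therefore
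\[
I_0=\tfrac18(\rho-1)^2(\mu_4-D)+\tfrac1{72}(\rho-1)^3\Theta.
\]
For $c=0$ we have $T=W+O_*(\ep^J)$. Also $\langle W_1\rangle=0$, since $W_1$ is odd in $G$. Hence
\begin{equation}\label{eq:four}
\rho^{-d/2}Ee^{sT}=1+\frac1n\Big(I_0+\frac s6\langle W_1\mathcal H\rangle+\frac{s^2}2\langle W_1^2\rangle+s\langle W_2\rangle\Big)+o(n^{-1}).
\end{equation}

We evaluate these terms by Wick's formula, using $G=N+vP_0$ and $E\,N(f)N(f')=P_0(\Pi f\,\Pi f')$. The averages that do not involve $h$ are
\begin{align*}
\langle S^2\rangle&=\rho^2D,& \langle P_0v^4\rangle=\langle Gv^3\rangle&=3\rho^2\mu_4,\\
\langle(P_0v^3)^2\rangle&=\rho^3\Theta,& \langle Z\,P_0v^3\rangle&=3\rho^2\gamma,\\
\langle P_0(v^2g)\rangle&=\rho\gamma,& \langle|P_0(v^2g)|^2\rangle&=\rho^2(2\Gamma+|\gamma|^2),\\
\langle N(v^2)^2\rangle&=\rho^2\Xi,& \langle N(v^2)N(|g|^2)\rangle&=\rho(\mu_4-d^2-|\gamma|^2),
\end{align*}
and $\langle|N(vg)|^2\rangle=\rho(\mu_4-d-\Gamma)$. Those that involve $h$ are
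\begin{align*}
\langle h[N^2]\rangle&=\tau,& \langle|h[N^2]|^2\rangle&=|\tau|^2+2\sigma_h,\\
\langle Z\cdot h[N,vG]\rangle&=\rho\zeta,& \langle P_0(Z\cdot h[N,\cdot\,])^2\rangle&=\rho\sigma_h.
\end{align*}
In addition, the product of $Z\cdot h[N^2]$ with the third term of $\mathcal H$ has average $6\rho\zeta$. Terms that are odd in $N$, including the one with $h_3$, average to zero. We obtain
\begin{align*}
\langle W_1\mathcal H\rangle={}&-\vartheta\Theta\rho^3+(9\vartheta|\gamma|^2-3\Xi)\rho^2+3\rho(\rho-1)\gamma\cdot\tau+3\rho(\mu_4-d^2-|\gamma|^2+2\zeta),\\
\langle W_1^2\rangle={}&\vartheta^2\Theta\rho^3+(\Xi-6\vartheta\,\gamma\cdot\tau)\rho^2+(|\tau|^2+2\sigma_h)\rho,\\
\langle W_2\rangle={}&\big\{\tfrac14(a_4-4a_3-3a_3^2)\mu_4+\theta^2(D+2\Gamma+|\gamma|^2)\big\}\rho^2\\
&+(\mu_4-d-\Gamma-2\zeta-\theta\,\gamma\cdot\tau-\sigma_h)\rho+\tfrac14|\tau|^2+\tfrac12\sigma_h.
\end{align*}
Substitute these into \eqref{eq:four}, with $s=(\rho-1)/(2\rho)$, and collect powers of $\rho$. The coefficient of $n^{-1}$ becomes
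\[
s(B_1\rho+B_2\rho^2+B_3\rho^3).
\]
Since $\int e^{sq}q^lf_d(q)\,dq=d(d+2)\cdots(d+2l-2)\rho^{d/2+l}$, comparison with \eqref{eq:laplace} proves \eqref{eq:e1}. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\subsection{Uniqueness of the Correction}
All models in this proof have bounded kernels and $\psi=\tp$, so $\delta$ may be taken arbitrarily small. Suppose $c_i(q;\cdot)=c_i^*(q;\cdot)$ on finite models for $i<j$. Take a bounded model that satisfies Assumption \ref{as:cont}, and put $a=(c_j-c_j^*)(q;P_0)$. The plug-in estimates are values in a finite model, so \eqref{eq:cons} gives
\[
\hat q_c(q)=\hat q_{c^*}(q)+n^{-j}qa+O_*(\ep^{2j+1}).
\]
With probability $1-O(n^{-k})$, this lies between the two values $\hat q_{c^*}\big(q+n^{-j}(qa\pm n^{-1/4})\big)$. The regions \eqref{eq:region} are nested. By the uniformity in Theorem \ref{thm:main}(a), the coverage is $F_d(q)+n^{-j}qf_d(q)a+o(n^{-j})$. Hence $a=0$.

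Now take a finite model. Attach to $X$ an independent vector $V$, uniform on the unit ball of $\mathbb R^d$. Replace $IF_1(X)$ by $IF_1(X)+tV$ and keep the other kernels. Assumption \ref{as:cont} holds for $t\ne0$, and all moments converge as $t\to0$. So $a=0$ in the finite model too, which completes the induction.

\subsection{Dependence on the Highest Influence Function}
Let $P_0$ be uniform on the points $(x,y)\in\{\pm1\}^d\times\{\pm1\}$, and let $\mathbf e=(1,0,\dots,0)^\top$. For $1\le j<k$ define
\[
\psi_{j,t}(Q)=Qx+\Big(\frac{(Qy)^2}2+t\,\frac{(Qy)^{2j}}{(2j)!}\Big)\mathbf e .
\]
Changing $t$ changes only $IF_{2j}$. Let $\kappa_j$ be the derivative of $c_j^*(q;P_0)$ in $t$ at $t=0$. We show by induction that $\kappa_j$ is free of $q$ and that
\begin{equation}\label{eq:rec}
\sum_{i=1}^j\frac{\kappa_i}{2^{j-i}(j-i)!}=\frac{1-2j}{d\,2^jj!}.
\end{equation}
For $j=1$ we have $\gamma=0$, $\zeta=0$ and $|\tau|^2=\sigma_h=(1+t)^2$. So \eqref{eq:e1} gives $\kappa_1=-1/(2d)$, as required.

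Let $j\ge2$, $r=2j$ and $Z_0=Gy$, and let $Z_1$ be the first component of $Z$. The constraint already has the form used in Appendix \ref{app:comp}, and $P_0(v^2g)=0$. By \eqref{eq:first} and \eqref{eq:W1}, uniformly for bounded $t$ and up to $O_*(\ep^2)$,
\begin{gather*}
\lambda\cdot\mathbf e=Z_1+\ep\big(\tfrac12Z_0^2-N(vx_1)\big),\qquad
\nu y=Z_0-\ep\big(Z_1Z_0+N(vy)\big),\\
W=S+\ep\big(Z_1Z_0^2-N(v^2)\big).
\end{gather*}

Moving the parameter from $0$ to $t$ changes $H_l$, for $l\le r$, by
\[
t\,\frac{(\ep Z_0)^{r-l}}{(r-l)!}\,(y-\hP y)^{\otimes l}\,\mathbf e.
\]
For $i<j$, the largest change in the arguments of $c_i^*\in\cA_{2i}$ is the one with $l=2i$. Thus $n^{-i}\tilde c_i^*$ changes by $\ep^rt\kappa_iZ_0^{r-2i}/(r-2i)!+O_*(\ep^{r+1})$. Let $\Delta_t(q)$ be the change in $c_j^*(q;P_0)$, and let $T_t$ be the statistic of Theorem \ref{thm:root} for $\psi_{j,t}$ and the rule $c^*$. By \eqref{eq:env} and \eqref{eq:key},
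\[
T_t-T_0=\frac{2t}{r!}\ep^{r-1}(\lambda\cdot\mathbf e)(\nu y)^r
-\ep^rS\Big(\Delta_t(S)+t\sum_{i<j}\frac{\kappa_iZ_0^{r-2i}}{(r-2i)!}\Big)+O_*(\ep^{r+1}).
\]

By \eqref{eq:laplace} and the construction of $c^*$, $Ee^{sT_t}-Ee^{sT_0}=O(n^{-k})$. Since $(T_t-T_0)^2=O_*(\ep^{r+2})$, this difference also equals
\[
sE\big[e^{sS}(1+s\ep W_1)(T_t-T_0)\big]+o(\ep^r).
\]
The term of order $\ep^{r-1}$ is a multiple of $E[e^{sS}Z_1Z_0^r]$, which is exactly zero by the symmetry $x\mapsto-x$.

At order $\ep^r$ we pass to the Gaussian limit. The quantities $N(vx_1)$, $N(vy)$ and $N(v^2)$ are linear in the variables $G(x_ax_b)$ and $G(x_ay)$. In the limit these are centered and independent of $(Z,Z_0)$, so they contribute nothing. Using $EZ_0^{2l}/(2l)!=1/(2^ll!)$ and $\frac12+s\rho=\frac\rho2$, we find
\begin{align*}
E\Big[e^{sS}S\Big(\Delta_t(S)+t\sum_{i<j}\frac{\kappa_i}{2^{j-i}(j-i)!}\Big)\Big]
&=\frac{2t}{r!}E\Big[e^{sS}\big(\tfrac12Z_0^{r+2}-rZ_1^2Z_0^r+sZ_1^2Z_0^{r+2}\big)\Big]\\
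&=\frac{t(1-2j)}{2^jj!}\,\rho^{d/2+1}.
\end{align*}
Since $E[Se^{sS}]=d\rho^{d/2+1}$, uniqueness of Laplace transforms shows that $\Delta_t$ is constant in $q$, and \eqref{eq:rec} follows.

In terms of generating functions, \eqref{eq:rec} says that $d\,e^{z/2}\sum_j\kappa_jz^j$ agrees with $e^{z/2}-1-ze^{z/2}$ through degree $k-1$. Hence $d\kappa_j$ is the coefficient of $z^j$ in $1-z-e^{-z/2}$, that is,
\[
\kappa_1=-\frac1{2d},\qquad \kappa_j=\frac{(-1)^{j-1}}{d\,2^jj!}\quad(j\ge2).
\]
None of these is zero. So $c_{k-1}(q;\cdot)=c_{k-1}^*(q;\cdot)$ takes different values on finite models that share $P_0$ and $IF_1,\dots,IF_{2k-3}$. Therefore $c_{k-1}\notin\cA_{2k-3}$. \qed

\end{document}
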